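# A Square-Root Law for Learning Good Interventions under Arbitrary Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many experiments are needed to find a good intervention in a Causal Bayesian Network (CBN) with $N$ intervenable nodes. The graph may be unknown, its degrees unbounded and its confounders arbitrary. We assume only that all but $m$ of these nodes take each value with probability at least $1/m$, whatever their parents do. First, we show that an $\epsilon$-optimal atomic intervention can be found with

$$\Theta\Big(\min\big\{N,\ \sqrt{mN}\,\log^{3/2}(1/\epsilon)\big\}\big/\epsilon^2\Big)$$

experiments, and no fewer. Thus the effective number of arms drops to its square root, for an algorithm that observes only the reward. Next, we determine the complexity up to universal constants for every limit $s$ on the number of nodes that one experiment may set. Up to logarithms it is $(N/s+\sqrt{mN})/\epsilon^2$, and for the best intervention of fixed size $r$ it is $(N/s+\sqrt{mN})^r/\epsilon^2$. The lower bounds hold even for a known, fully observed graph. For this class of networks, the results answer the question of Maiti, Nair and Sinha on how regret depends on the size of interventions. Finally, we determine the minimax cumulative regret up to logarithmic factors.

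## 1 Introduction

In the causal bandit problem of Lattimore, Lattimore and Reid [11], the arms are interventions on a CBN and the reward is one of its nodes. A multi-armed bandit (MAB) algorithm needs $\Theta(N/\epsilon^2)$ rounds to find an $\epsilon$-optimal atomic (single-node) intervention. The central question of the subject is when the causal nature of the arms permits fewer.

Maiti, Nair and Sinha [13] answered this for known graphs whose effects are identifiable from observations. They replace $N$ by a parameter $m_{\rm obs}$, which is computed from the least likely joint configuration of each node, its c-component and their parents. This is a large gain on sparse graphs. However, $m_{\rm obs}=N$ as soon as every intervenable node has $\log_2N$ observed parents on backdoor paths. Moreover, a single hidden common cause of such a node and its child violates their identifiability condition. They close by asking how the regret depends on the size of the interventions.

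As an example, suppose a biologist wants the one gene, out of $N$, whose forced activation or silencing most improves a phenotype. The regulatory network is dense and unknown, and most of the state of a cell is hidden. Two things are in her favour: gene expression is intrinsically noisy, and she can perturb several genes in the same cell. Perturbing many genes tests many candidates at once, but the perturbations may interact in arbitrary ways. How many should she combine, and how much can she save?

We show that she should combine about $\sqrt N$, and that she saves a factor of about $\sqrt N$.

### 1.1 Our Contributions

We distinguish the size $r$ of the intervention to be recommended from the size $s$ of the experiments that may be performed. The parameter $m$ is the one in the abstract. In this summary, $\tilde O$ and $\tilde\Theta$ hide logarithmic factors only.

**Simple Regret Minimization:** We define an explicit effective number of arms $M=\tilde\Theta(N/s+\sqrt{mN})$ and find an $\epsilon$-optimal atomic intervention in $O(M/\epsilon^2)$ rounds (Theorem 3.1). For constant $m$ and $s\ge\sqrt N$, the simple regret is $\tilde O(N^{1/4}/\sqrt T)$ in place of $\sqrt{N/T}$. No constant depends on the graph, and $m$ need not be known (Corollary 3.2). For targets of size $r$, the quantity $M$ becomes $M^r$. To our knowledge, this is the first guarantee sublinear in the number of arms that restricts neither the graph nor the functional form of the mechanisms and uses no known distribution.

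**Lower Bound on Simple Regret:** We prove that $\Omega(M^r/\epsilon^2)$ rounds are necessary, for all $N$, $m$, $s$ and all small $\epsilon$ (Theorem 4.1). In particular, the factor $\log^{3/2}(1/\epsilon)$ is necessary, and experiments on more than $\sqrt{(N/m)\log(1/\epsilon)}$ nodes bring no further gain. The bounds match up to constants for atomic targets, and for estimating the effects of any fixed size $r$. For selecting the best target of size $r\ge2$, a factor $\log N$ remains between them.

**Cumulative Regret Minimization:** The minimax regret against the best atomic intervention is
$$\tilde\Theta\big(\min\{T,\ \sqrt{NT},\ \sqrt{NT/s}+(mN)^{1/6}T^{2/3}\}\big)$$
(Theorem 5.1). With large experiments, the regret is therefore sublinear long before every arm could have been pulled once.

### 1.2 Related Work

The observational approach of [11, 13] was extended to gap-dependent bounds by Xiong and Chen [22] and to costly interventions by Jamshidi, Etesami and Kiyavash [9]. It needs a known graph and identifiability. When $m_{\rm obs}$ is small, it can be faster than our algorithm.

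The closest use of experiments larger than the targets is by Sawarni, Madhavan, Sinha and Barman [17], who build on the covering interventions of [1]. On a known, fully observed graph of in-degree $d$, their simple regret is $\tilde O(\sqrt{Nd2^d/T})$. This is valuable for exponentially many targets, but for atomic targets it does not improve on MAB. For unknown graphs, gains are known under additive rewards [14], generalized linear mechanisms [8], or few parents of the reward and no confounders [18]. Partial structure discovery with confounders is studied in [6]. Shyamal, Zhang and Uhler [19] analyse random multi-treatment designs under interactions of bounded order.

Several ingredients of our proofs come from elsewhere. That about $\sqrt N$ random changes can hide among $N$ noisy symbols is the square-root law of steganography and covert communication [10, 3]. Polynomial extrapolation in a treatment probability was used by Cortez, Eichhorn and Yu [4], who assume that outcomes have low degree. Extrapolation to zero noise is standard in quantum error mitigation [20], and complex analysis governs the related problem of population recovery [15]. We also use median elimination [7], and the idea of Robins and Ritov [16] that a high-dimensional observed confounder can act like a hidden one. The new steps are that noise alone makes the response of every CBN to random interventions nearly a low-degree polynomial, and that some CBNs attain the resulting cost of extrapolation.

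## 2 Model and Preliminaries

**Causal Bayesian Network:** A CBN consists of a finite directed acyclic graph on finite-valued nodes, together with a conditional distribution, or *mechanism*, for each node given its parents. There are $N$ binary intervenable nodes $X_1,\dots,X_N$ and a non-intervenable reward node $Y\in\{0,1\}$. Any other node may be hidden. The intervention $a=do(X_S=x_S)$, of *size* $|S|$, replaces the mechanisms of the nodes in $S$ by constants. Its expected reward is $\mu_a$. We write $\mathcal A_r$ for the set of interventions of size at most $r$, and $a_0$ for the empty intervention, with reward $\mu_0$.

**Model Assumption:** Let $\alpha_i$ be the least value of $\mathbb P(X_i=x\mid \text{parents}=\mathbf z)$ over all $x$ and all values $\mathbf z$ of the observed and hidden parents. For $m\ge3$, define
$$\mathfrak C(N,m)=\big\{\text{CBNs with } |\{i:\alpha_i<1/m\}|\le m\big\}.$$
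This is the threshold rule of [11, 13], applied to single mechanisms instead of joint configurations. For example, if each $X_i$ is an arbitrary function of its parents flipped with probability $0.1$, then $m=10$ suffices. The classes grow with $m$, and $\mathfrak C(N,N)$ contains every CBN.

**Causal Bandits:** In each round $t$, the algorithm performs an *experiment* $a_t\in\mathcal A_s$ and receives a fresh sample of the observed nodes. Our algorithms use only $Y$ and do not know the graph. Our lower bounds apply to algorithms that know the graph and use the whole sample.

**Simple Regret:** An algorithm that outputs $\hat a\in\mathcal A_r$ has expected simple regret $\max_{a\in\mathcal A_r}\mu_a-\mathbb E\mu_{\hat a}$. Let $T_r^{\rm best}$ be the least number of rounds with which this can be made at most $\epsilon$ throughout $\mathfrak C(N,m)$. Let $T_r^{\rm est}$ be the least number with which one can guarantee $\mathbb E(\hat\mu_a-\mu_a)^2\le\epsilon^2$ for every $a\in\mathcal A_r$.

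**Cumulative Regret:** We set $R(T)=T\max_{a\in\mathcal A_1}\mu_a-\mathbb E\sum_{t\le T}\mu_{a_t}$.

**Effective Number of Arms:** Define
$$L=\ln\frac1\epsilon,\qquad \sigma=\sqrt{\frac{NL}{m}},\qquad \bar s=\min\{s,\sigma\},\qquad \Lambda=\ln\frac{e\sigma}{\bar s},\qquad D=1+\frac L\Lambda,$$
$$M=M(N,m,s,\epsilon)=N\min\{1,\ D^2/\bar s\}.\tag{1}$$
Here $\bar s$ is the largest useful experiment size and $D$ is the required degree of extrapolation. For $m\le N$ and $L\ge2$, Lemma A.4 gives
$$\tfrac12\big(N/s+\sqrt{mN}\big)\le M\le(1+L)^2\big(N/s+\sqrt{mN}\big).$$
For $s=1$ we have $M=N$. For $s=N$ we have $M=\Theta(\min\{N,\sqrt{mN}L^{3/2}\})$.

Throughout, $c,C$ are positive universal constants and $c_r,C_r$ depend only on $r$. They may change from line to line. The constant $\epsilon_r>0$ is sufficiently small and depends only on $r$. We have not optimized any of them.

## 3 Simple Regret for General Graphs

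Fix a target $a$, and set every other node to a random value with probability $z$. The expected reward is a polynomial $f(z)$ with $f(0)=\mu_a$. Its degree may be as large as $N-1$. Lemma B.1 shows that nevertheless
$$|f(z)|\le\exp\big(2m|z|+mN|z|^2/2\big)\qquad\text{for all complex }z.$$
The trivial bound has $N|z|$ in the exponent, and noise cancels this first-order term. As a result, $f$ is close to a low-degree polynomial until about $\sqrt{N/m}$ nodes are randomized. One such experiment informs all the targets that it contains, and extrapolation to $z=0$ removes their interactions.

To extrapolate, we use the following distribution $\Pi_{h,r}$, for integers $h,r\ge1$. Let $\theta_j=(2j-1)\pi/(2h)$ for $1\le j\le2h$. Draw $j_1,\dots,j_r$ independently, each equal to $j$ with probability $1/(4h^2\sin^2(\theta_j/2))$. These probabilities sum to one by Lemma A.1. Output
$$\zeta=\prod_{l=1}^r(-1)^{j_l+1},\qquad u=\sin(\theta_{j_1}+\dots+\theta_{j_r}).$$

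**Algorithm 1: POOL-EST** (estimating all arms of size $r\ge1$)

INPUT: a set $W$ of $n\ge r$ intervenable nodes, and $r,m,s,\epsilon$.

1. Compute the quantities in (1) with $n$ in place of $N$.
2. If $\bar s\le6rD^2$ (*direct mode*), set $b=r$ and $v=1$, and use $\zeta=u=1$ in every round.
3. Otherwise (*pooled mode*), set $b=\lfloor\bar s/3\rfloor$, $h=2\lceil3L/\Lambda\rceil+r$ and $v=h^r/r!$, and draw a fresh $(\zeta,u)\sim\Pi_{h,r}$ in every round.
4. In each of $\lceil C_rM^r/\epsilon^2\rceil$ rounds, choose a uniformly random $b$-subset of $W$. Keep each of its nodes independently with probability $u^2$. Set the kept nodes to independent uniform bits and observe $Y$.
5. Let $\omega=2^{-r}\binom br/\binom nr$. In each round, give an arm $a$ of size $r$ the score $Z_a=v\zeta Y/(\omega u^r)$ if the experiment contains all the assignments of $a$, and the score $0$ otherwise.
6. Return the average score $\hat\mu_a$ of each arm.

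The reward $\mu_0$ is estimated from $\lceil\epsilon^{-2}\rceil$ additional pulls of $a_0$. For atomic targets, we avoid a union bound by repeatedly halving the set of candidates.

**Algorithm 2: POOL-SRM** (best atomic intervention)

1. Make all arms of $\mathcal A_1$ active.
2. For $\ell=0,1,\dots$, while at least two arms are active:
   - Run POOL-EST with $r=1$ and accuracy $\eta_\ell=0.9^\ell\epsilon/30$ on the nodes of the active arms.
   - Keep the half of the active arms, rounded up, with the largest estimates.
3. Return the remaining arm.

**Theorem 3.1.** *Let $1\le r\le s\le N$, $3\le m\le N$ and $\epsilon\le\epsilon_r$. Then*
$$T_1^{\rm best}\le\frac{CM}{\epsilon^2},\qquad T_r^{\rm est}\le\frac{C_rM^r}{\epsilon^2},\qquad T_r^{\rm best}\le\frac{C_rM^r\ln N}{\epsilon^2}.$$
*The algorithms use neither the graph nor any observation other than $Y$.*

Since $m$ involves hidden parents, it cannot be read off observational data. It is not needed as an input.

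**Corollary 3.2.** *There is an algorithm that receives only $N,s,T$ and whose expected simple regret over $\mathcal A_1$ is $\tilde O\big(\sqrt{(N/s+\sqrt{mN})/T}\big)$ on $\mathfrak C(N,m)$, simultaneously for all $m\in[3,N]$.*

Both results are proved in Appendix B.

## 4 Lower Bound for Simple Regret

POOL-EST ignores the graph, discards every observation except $Y$, and never sets more than $\sigma$ nodes. We show that none of these choices costs more than a constant factor in the worst case. We use two graphs.

- In $\mathcal G_{\rm hid}$, each $X_i$ has its own hidden parent $U_i$, and $Y$ is a child of all $X_i$ and $U_i$.
- In $\mathcal G_p$, every node is observed. There are $p$ non-intervenable binary roots, which are the parents of every $X_i$, and $Y$ is a child of all other nodes.

**Theorem 4.1.** *Let $1\le r\le s\le N$, $r<N$, $3\le m\le N$ and $\epsilon\le\epsilon_r$. Then*
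$$\min\{T_r^{\rm best},\,T_r^{\rm est}\}\ge c_rM^r/\epsilon^2.$$
*More precisely, for each of the two tasks, an algorithm with $T\le c_rM^r/\epsilon^2$ rounds fails on some CBN with graph $\mathcal G_{\rm hid}$. It also fails on some CBN with graph $\mathcal G_p$, where $p=\lceil2\log_2T\rceil+3$. In these CBNs, every $\alpha_i$ equals $1/m$.*

The proof is in Appendix C. The reward senses the size of an experiment by counting the nodes that disagree with their hidden parents. It uses this count to mask the good arm as quickly as Bernstein's inequality for polynomials allows.

The theorem also explains the model assumption. In the instances on $\mathcal G_{\rm hid}$, the observed $X_i$ are independent fair coins even when $m=N$, in which case $M=N$ for every $s$. Hence positivity given only the observed parents would yield no gain.

## 5 Cumulative Regret in General Graphs

A large experiment gives more information but may lose more reward. Lemma B.1 controls this loss too: randomizing $b$ out of $n$ nodes changes the expected reward by $O(b\sqrt{m/n})$. We combine POOL-EST with successive elimination.

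**Algorithm 3: POOL-CRM**

1. Set $\eta^*=\sqrt{N/(sT)}+(\sqrt{mN}/T)^{1/3}$, and make all arms of $\mathcal A_1$ active.
2. For $\ell=0,1,\dots$, while $\eta_\ell=2^{-\ell}\epsilon_1\ge\eta^*$ and at least two arms are active:
   - Run POOL-EST with $r=1$ and accuracy $\eta_\ell/4$ on the nodes of the active arms. Do this an odd number $J=\Theta(\ln(NT))$ of times and take medians.
   - Remove every active arm whose median is more than $2\eta_\ell$ below the largest active median.
3. Pull any active arm in all remaining rounds.

The algorithm is interrupted at time $T$.

**Theorem 5.1.** *Let $N$ exceed a universal constant, and let $3\le m\le N$, $1\le s\le N$ and $T\ge2$. Put*
$$\Psi=\min\big\{T,\ \sqrt{NT},\ \sqrt{NT/s}+(mN)^{1/6}T^{2/3}\big\}.$$
*The minimax cumulative regret over $\mathfrak C(N,m)$ lies between $c\Psi$ and $C\Psi\ln^3(NT)$.*

The proof is in Appendix D. For $s=N$, and up to logarithms, pooling improves on MAB exactly when $\sqrt{mN}\ll T\ll N^2/m$.

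## 6 Conclusion

Intrinsic noise in the intervenable nodes is enough to reduce the effective number of arms of a causal bandit to its square root. The gain requires experiments larger than the targets. Up to logarithms, it grows linearly with their size until $\sqrt{N/m}$ and then stops.

We do not know whether the factor $\ln N$ in Theorem 3.1 is necessary for $r\ge2$. It would also be interesting to determine how pooling and observation combine on known graphs whose in-degree is too small for the construction on $\mathcal G_p$.

## Appendix A. Preliminary Lemmas

**Lemma A.1 (M. Riesz's interpolation formula [21]; see [5] for background).** *For every trigonometric polynomial $\tau$ of degree at most $h$,*
$$\tau'(\theta)=\sum_{j=1}^{2h}\frac{(-1)^{j+1}}{4h\sin^2(\theta_j/2)}\,\tau(\theta+\theta_j),\qquad\theta_j=\frac{(2j-1)\pi}{2h}.$$
*The absolute values of the coefficients sum to $h$.*

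Let $P$ be a polynomial of degree at most $d$, and let $h=2d+r$. Then $\tau(\theta)=\sin^r\theta\,P(\sin^2\theta)$ has degree at most $h$, and $\tau^{(r)}(0)=r!\,P(0)$. Applying the lemma $r$ times gives
$$P(0)=\frac{h^r}{r!}\,\mathbb E_{(\zeta,u)\sim\Pi_{h,r}}\big[\zeta u^rP(u^2)\big].\tag{2}$$

**Lemma A.2.** *Take an odd number $J$ of independent estimates, each with mean squared error at most $\eta^2$. For $t\ge1$, their median has error above $t\eta$ with probability at most $(2/t)^J$.*

*Proof.* At least $J/2$ of the estimates must have error above $t\eta$, and each does so with probability at most $t^{-2}$. Take a union bound over the at most $2^J$ subsets. ∎

**Lemma A.3 (chain rule and Pinsker's inequality [12, Chapters 14–15]).** *Suppose experiment $a$ yields an observation with law $P_a$ in one model and $P'_a$ in another. Let $\mathbb D,\mathbb D'$ be the laws of the transcript of an adaptive algorithm, including its output. Then*
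$$\mathrm{KL}(\mathbb D\|\mathbb D')=\mathbb E_{\mathbb D}\sum_t\mathrm{KL}(P_{a_t}\|P'_{a_t}),\qquad \mathrm{TV}(\mathbb D,\mathbb D')\le\sqrt{\mathrm{KL}(\mathbb D\|\mathbb D')/2}.$$

**Lemma A.4.** *Let $N,s\ge1$, $m\ge3$ and $L\ge2$.*

*(a) We have $\bar s/D^2\le2\sigma/L^2$, and*
$$\max\Big\{\frac Ns,\ \min\big\{N,\tfrac12\sqrt{mN}L^{3/2}\big\}\Big\}\le M\le(1+L)^2\Big(\frac Ns+\sqrt{mN}\Big).$$
*In particular, $M\ge1$.*

*(b) For $0<\theta\le1\le\lambda$, we have $M(\theta N,m,s,\epsilon^\lambda)\le C\lambda^2\theta^{1/3}M(N,m,s,\epsilon)$.*

*Proof.* (a) Since $y\ln^2(e/y)\le2$ on $(0,1]$, we have $\bar s/D^2\le\bar s\Lambda^2/L^2\le2\sigma/L^2$. The rest follows from this and $1\le D\le1+L$.

(b) Mark the new quantities with primes. From $\sigma'\ge\sqrt\theta\,\sigma$ we get $\bar s'\ge\sqrt\theta\,\bar s$. Since $\Lambda=1+\max\{0,\ln(\sigma/s)\}$, we also get
$$\Lambda\le\Lambda'+\ln(1/\theta)\le\Lambda'\ln(e/\theta).$$
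Hence $D'\le\lambda\ln(e/\theta)D$, and $M'\le\lambda^2\sqrt\theta\ln^2(e/\theta)M\le C\lambda^2\theta^{1/3}M$. ∎

## Appendix B. Proof of Theorem 3.1

The first lemma is the only place where the upper bounds use the causal model.

**Lemma B.1.** *Consider a CBN in $\mathfrak C(N,m)$, a set $W$ of at most $n$ intervenable nodes, and an intervention $a$ on nodes outside $W$. Fix distributions $\nu_i$ on $\{0,1\}$ for $i\in W$. For $S\subseteq W$, let $\mu(S)$ be the expected reward when $a$ is applied and each $X_i$, $i\in S$, is set independently according to $\nu_i$. There are numbers $\beta_0=\mu_a,\beta_1,\dots,\beta_{|W|}$ with the following properties.*

*(a) If $S\subseteq W$ is random and $\mathbb P(I\subseteq S)=p_{|I|}$ for all $I\subseteq W$, then $\mathbb E\mu(S)=\sum_jp_j\beta_j$.*

*(b) For every $\delta>0$, we have $|\beta_j|\le\delta^{-j}\exp(2m\delta+mn\delta^2/2)$.*

*Proof.* By Möbius inversion, write $\mu(S)=\sum_{I\subseteq S}\beta_I$, and put $\beta_j=\sum_{|I|=j}\beta_I$. This gives (a).

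Apply (a) to the set that contains each node independently with probability $z$. We obtain
$$f(z):=\sum_j\beta_jz^j=\sum_{S\subseteq W}z^{|S|}(1-z)^{|W|-|S|}\mu(S).$$
This is an identity of polynomials, so it holds for all $z\in\mathbb C$.

Now expand each $\mu(S)$ as a sum, over the configurations with $Y=1$, of the product of the mechanisms of all nodes, hidden ones included. It follows that $f(z)$ is the same sum for the network under $a$, with the mechanism $\pi_i$ of each $i\in W$ replaced by $(1-z)\pi_i+z\nu_i$.

Fix $i\in W$ and the values of its parents. In all cases,
$$\sum_x|(1-z)\pi_i(x)+z\nu_i(x)|\le1+2|z|.$$
If $\alpha_i\ge1/m$, then Cauchy–Schwarz bounds the square of the same sum by
$$\sum_x\pi_i(x)\Big|1+z\Big(\frac{\nu_i(x)}{\pi_i(x)}-1\Big)\Big|^2=1+|z|^2\Big(\sum_x\frac{\nu_i(x)^2}{\pi_i(x)}-1\Big)\le1+m|z|^2.$$
The linear term vanishes because $\pi_i$ and $\nu_i$ both sum to one.

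These bounds hold for all values of the parents. Take absolute values in the expansion of $f(z)$, drop the restriction $Y=1$, and sum out the nodes in reverse topological order. Nodes outside $W$ contribute a factor of one, so
$$|f(z)|\le(1+2|z|)^m(1+m|z|^2)^{n/2}\le\exp(2m|z|+mn|z|^2/2).$$
Cauchy's coefficient estimate on the circle $|z|=\delta$ gives (b). ∎

**Lemma B.2.** *For $\epsilon\le\epsilon_r$ and $r\le s$, POOL-EST uses experiments of size at most $s$, and $\mathbb E(\hat\mu_a-\mu_a)^2\le\epsilon^2$ for every arm $a$ of size $r$ on $W$.*

*Proof.* All quantities are computed with $n=|W|$. The rounds are independent and identically distributed, so it suffices to prove
$$|\mathbb EZ_a-\mu_a|\le\epsilon/2,\qquad\mathbb EZ_a^2\le C_rM^r.$$

In direct mode, $Z_a$ is unbiased and $\mathbb EZ_a^2\le1/\omega\le(2n)^r$. Since $M\ge n/(6r)$, both claims hold.

Consider pooled mode. Lemma A.4(a) gives $\sigma\ge3L^2$, that is, $n/m\ge9L^3$. In particular, $\sigma\le n$. Thus $r\le\bar s/6\le b\le\min\{s,n\}$, and the experiments are admissible.

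Given $(\zeta,u)$, the experiment contains $a$ with probability $\omega u^{2r}$. Suppose $u\ne0$ and condition on this event. The other intervened nodes receive independent uniform values. They include any given $j$ nodes of $W$ outside $a$ with probability $u^{2j}w_j$, where
$$w_j=\binom{b-r}{j}\Big/\binom{n-r}{j}\le(b/n)^j.$$
By Lemma B.1(a), the conditional mean of $Y$ is $g(u^2)$, where $g(t)=\sum_jw_j\beta_jt^j$ and $g(0)=\mu_a$. Therefore
$$\mathbb EZ_a=\frac{h^r}{r!}\,\mathbb E\big[\zeta u^rg(u^2)\big].$$
The event $u=0$ contributes zero to both sides.

Use Lemma B.1(b) with $\delta=\sigma/n$. Then $mn\delta^2/2=L/2$ and $2m\delta=2\sqrt{Lm/n}\le L/2$. Since $b/\sigma\le e^{-\Lambda}$, we obtain
$$|w_j\beta_j|\le e^L(b/\sigma)^j\le e^{L-\Lambda j}.$$
Let $P$ be the part of $g$ of degree at most $d=\lceil3L/\Lambda\rceil$. As $\Lambda\ge1$, we have $|g-P|\le e^{L-\Lambda d}\le\epsilon^2$ on $[0,1]$. Also, $h\le7rD\le7r(1+L)$. By (2),
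$$|\mathbb EZ_a-\mu_a|\le h^r\epsilon^2\le\epsilon/2$$
for $\epsilon\le\epsilon_r$. Finally,
$$\mathbb EZ_a^2\le h^{2r}/\omega\le(7rD)^{2r}(2en/b)^r\le C_r(nD^2/\bar s)^r=C_rM^r.\qquad∎$$

**Bound on $T_r^{\rm est}$.** Apply Lemma B.2 to each size $1,\dots,r$, and estimate $\mu_0$ directly. Since $M\ge1$, this takes at most $C_rM^r/\epsilon^2$ rounds.

**Bound on $T_1^{\rm best}$.** Consider stage $\ell$ of POOL-SRM, with $K$ active arms and errors $e_a=|\hat\mu_a-\mu_a|$. If the best active arm $a^*$ is removed, then every kept arm $a$ satisfies $\mu_{a^*}-\mu_a\le e_{a^*}+e_a$. Averaging over the kept arms shows that the best active reward falls by at most
$$e_{a^*}+\frac2K\sum_{a\text{ active}}e_a.$$
Given the earlier stages, this has expectation at most $3\eta_\ell$. The expected simple regret is therefore at most $3\sum_\ell\eta_\ell\le\epsilon$.

Whenever stage $\ell$ is run, it involves at most $\min\{N,6N2^{-\ell}\}$ nodes. Moreover, $\ln(1/\eta_\ell)\le C(1+\ell)L$. By Lemma A.4(b), the total number of rounds is at most
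$$\frac{CM}{\epsilon^2}\sum_{\ell\ge0}(1+\ell)^2\Big(\frac{2^{-1/3}}{0.81}\Big)^\ell.$$
The series converges because $2^{-1/3}<0.8$.

**Bound on $T_r^{\rm best}$.** Estimate all of $\mathcal A_r$ with accuracy $\eta=\epsilon/16$. Repeat this $J$ times, where $J$ is the least odd integer that is at least $\max\{3,\log_2|\mathcal A_r|\}$. Return the arm with the largest median. By Lemma A.2 and a union bound, the expected largest error is at most
$$\eta\int_0^\infty\min\{1,(4/t)^J\}\,dt\le8\eta.$$
So the expected simple regret is at most $16\eta=\epsilon$. Lemma A.4(b) bounds the number of rounds by $C_rM^r\ln N/\epsilon^2$. ∎

**Proof of Corollary 3.2.** Let $J=\lceil\log_2N\rceil$. For $j=1,\dots,J$, run POOL-SRM with the guess $m_j=\min\{2^{j+1},N\}$ and the accuracy
$$\gamma_j=C\ln(eT)\sqrt{J\big(N/s+\sqrt{m_jN}\big)/T}.$$
Skip a guess if $\gamma_j>\epsilon_1$. For large $C$, each run takes at most $T/(2J)$ rounds, whether or not its guess is valid. Divide the remaining rounds equally among the returned arms and output the empirical best. If no arm was returned, output $a_0$.

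Some guess satisfies $m\le m_j\le2m$. If it was skipped, the regret is at most $1\le\gamma_j/\epsilon_1$. Otherwise, Theorem 3.1 and Hoeffding's inequality bound the regret by $\gamma_j+C\sqrt{J\ln(2J)/T}$. ∎

## Appendix C. Proof of Theorem 4.1

We first work on $\mathcal G_{\rm hid}$. Put $\alpha=1/m\le1/3$. Let the $U_i$ be independent uniform bits, and let $X_i$ differ from $U_i$ with probability $\alpha$. Define
$$B_i=X_i\oplus U_i,\qquad\xi_i=\frac{B_i-\alpha}{1/2-\alpha}.$$
Under an intervention on a set $S$, the $B_i$ are independent. They are uniform for $i\in S$ and Bernoulli$(\alpha)$ for $i\notin S$. Hence
$$|\xi_i|\le4,\qquad\mathbb E\xi_i=\mathbf 1\{i\in S\},\qquad\mathbb E\xi_i^2\le24\alpha\ \text{ for }i\notin S.\tag{3}$$
Moreover, the vector $X$ is independent of the vector $B$. The mechanism of $Y$ will depend only on $B$. Therefore $X$ is independent of $Y$, and the law of $X$ is the same in all our models.

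The next lemma constructs the masking function. Write $\Gamma=N/M=\max\{1,\bar s/D^2\}$.

**Lemma C.1.** *Let $A\subseteq[N]$ with $|A|=r$. There is a symmetric function $H$ of $(B_i)_{i\notin A}$ with $|H|\le4^{-r-1}$ whose mean $\psi(k)$, under any intervention with $|S\setminus A|=k$, satisfies*
$$\psi(0)\ge9\epsilon,\qquad(k+1)^r\psi(k)^2\le C_r\epsilon^2\Gamma^r\quad\text{for }0\le k\le s-r.$$

*Proof.* We may assume $L\ge50$. For $0\le t\le1/16$, let $G_t=\prod_{i\notin A}(1-t\xi_i)$. By (3) and the inequality $1-2t+16t^2\le1-t$,
$$\mathbb EG_t=(1-t)^k,\qquad\mathbb EG_t^2\le e^{24\alpha Nt^2}(1-t)^k.\tag{4}$$
Note that $\alpha N=\sigma^2/L$. We first construct $\rho\in(0,1)$ and a linear combination $H_0$ of the $G_t$, with mean $F(k)$, such that for $0\le k\le s-r$:

- (i) $F(0)=1$ and $(k+1)^rF(k)^2\le C_r\Gamma^r$;
- (ii) $\mathbb EH_0^2\le\epsilon^{-1/5}\rho^k$;
- (iii) $(k+1)^r\rho^{2k}\le C_r(1+L)^{2r}\Gamma^r$.

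**Case a: $\sigma<L$.** Take $\rho=15/16$ and $H_0=G_{1/16}$. Then $F(k)=\rho^k$, which gives (i) and (iii). Since $\alpha N<L$, (4) gives (ii).

**Case b: $\sigma\ge L$.** Put
$$\rho=e^{-1/\sigma},\qquad\kappa=\bar s/\sigma=e^{1-\Lambda},\qquad d=\lfloor L/(50r\Lambda)\rfloor.$$
Then $2d+1\ge D/(100r)$. Let $\mathrm{Ch}_l$ be the $l$-th Chebyshev polynomial of the first kind, and define
$$K(y)=\frac1{2d+1}\Big(1+2\sum_{l=1}^d\mathrm{Ch}_l(1-2y)\Big).$$
This is the Dirichlet kernel: $K(\sin^2\theta)=\frac{\sin(2d+1)\theta}{(2d+1)\sin\theta}$. So $K(0)=1$, and $K(y)^2\le1/((2d+1)^2y)$ on $(0,1]$. Define
$$q(w)=w\,K\Big(\frac{1-w}{\kappa}\Big)^r=\sum_{j=1}^{rd+1}q_jw^j,\qquad H_0=\sum_jq_jG_{1-\rho^j}.$$
Every index satisfies $j\le L/25$, so $1-\rho^j\le L/(25\sigma)\le1/16$. By (4), $F(k)=q(\rho^k)$, and $F(0)=1$.

For (i), let $1\le k\le s-r$, $x=k/\sigma$ and $y=(1-e^{-x})/\kappa$. Then $0<y\le1$, and
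$$k/y=\bar sx/(1-e^{-x})\le\bar s(1+x).$$
Consequently,
$$k^rF(k)^2\le e^{-2x}(1+x)^r\Big(\frac{\bar s}{(2d+1)^2}\Big)^r\le C_r\Gamma^r.$$

For (ii), let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a polynomial in $w$. This norm is submultiplicative, and $\|1-2(1-w)/\kappa\|\le4/\kappa$. The recurrence $\mathrm{Ch}_{l+1}(x)=2x\,\mathrm{Ch}_l(x)-\mathrm{Ch}_{l-1}(x)$ then gives
$$\|\mathrm{Ch}_l(1-2(1-w)/\kappa)\|\le(9/\kappa)^l\le e^{3\Lambda l}.$$
Hence $\sum_j|q_j|\le e^{3\Lambda rd}\le e^{3L/50}$. By (4), each $G_{1-\rho^j}$ has second moment at most $e^{24L/625}\rho^k$. Minkowski's inequality gives
$$\mathbb EH_0^2\le e^{6L/50+24L/625}\rho^k\le e^{L/5}\rho^k.$$

For (iii), use $(k+1)^re^{-2k/\sigma}\le C_r\bar s^{\,r}$ for $k\le s$, together with $\bar s\le\Gamma D^2\le\Gamma(1+L)^2$.

**Clipping.** In both cases, let $H$ be $10\epsilon H_0$ clipped to $[-4^{-r-1},4^{-r-1}]$. Clipping changes a number $y$ by at most $4^{r+1}y^2$. By (ii),
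$$|\psi(k)-10\epsilon F(k)|\le C_r\epsilon^{9/5}\rho^k.$$
For $\epsilon\le\epsilon_r$, this gives $\psi(0)\ge9\epsilon$. The second claim follows from (i) and (iii), because $\epsilon^{8/5}(1+L)^{2r}\le C_r$. ∎

**Defining the instances.** In $\mathcal C_0$, the reward is an independent fair coin. For each $r$-set $A$, the instance $\mathcal C_A$ has
$$\mathbb P(Y=1\mid X,U)=\frac12+H\big((B_i)_{i\notin A}\big)\prod_{i\in A}\xi_i.$$
This lies in $[1/4,3/4]$. By (3), an intervention on $S$ has reward
$$\tfrac12+\mathbf 1\{A\subseteq S\}\,\psi(|S|-r).$$

**Bounding the information.** Let $\mathbb D_0$ and $\mathbb D_A$ be the laws of the transcript. For $|y|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+y))\le4y^2$. An experiment of size $k+r$ contains $\binom{k+r}r\le(k+1)^r$ sets $A$, and an experiment of size below $r$ contains none. Lemmas A.3 and C.1 therefore give
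$$\binom Nr^{-1}\sum_A\mathrm{KL}(\mathbb D_0\|\mathbb D_A)\le\frac{C_rT\epsilon^2\Gamma^r}{(N/r)^r}\le\frac{C_rT\epsilon^2}{M^r}.$$
For $T\le c_rM^r/\epsilon^2$, this is at most $1/32$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb D_0,\mathbb D_A)$ is then at most $1/8$.

**Passing to $\mathcal G_p$.** Let the roots $Q\in\{0,1\}^p$ be uniform. In every mechanism, replace $U$ by $\phi(Q)$, where $\phi:\{0,1\}^p\to\{0,1\}^N$. Each $\phi$ defines fully observed CBNs with $\alpha_i=1/m$. Draw $\phi$ uniformly at random once, and let $\mathbb D_0,\mathbb D_A$ now denote the laws averaged over $\phi$.

Until a value of $Q$ repeats, $\phi(Q)$ is a fresh uniform vector in every round. The interaction can thus be coupled with the one on $\mathcal G_{\rm hid}$ in which an independent uniform $Q$ is appended to each observation. A repeat has probability at most $T^22^{-p-1}\le1/16$. Hence the average of $\mathrm{TV}(\mathbb D_0,\mathbb D_A)$ is at most $1/8+2/16=1/4$.

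Two facts about $\mathcal C_A$ hold on $\mathcal G_{\rm hid}$, and on $\mathcal G_p$ for every fixed $\phi$.

- An arm that leaves some $i\in A$ unset has reward $1/2$, because $\xi_i$ then has mean zero and is independent of the other $B_j$.
- The $2^r$ arms that set exactly $A$ have average reward $1/2+\psi(0)$, because uniform values on $A$ make $(B_i)_{i\in A}$ uniform and independent of the other $B_j$.

**Best arm.** Under $\mathbb D_0$, the probability that the output sets exactly $A$ is at most $\binom Nr^{-1}\le1/2$ on average over $A$. Under $\mathbb D_A$, it is therefore at most $3/4$ on average. Any other output loses at least $\psi(0)\ge9\epsilon$. So some instance has expected simple regret at least $9\epsilon/4>\epsilon$.

**Estimation.** Suppose all mean squared errors are at most $\epsilon^2$. Average the estimates of the $2^r$ arms on $A$, and compare the result with $1/2+4.5\epsilon$. By Chebyshev's inequality, this test errs with probability at most $1/20$ under each of $\mathbb D_0$ and $\mathbb D_A$. Then $\mathrm{TV}(\mathbb D_0,\mathbb D_A)\ge9/10$ for every $A$, which is a contradiction. ∎

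## Appendix D. Proof of Theorem 5.1

**Lemma D.1.** *In Lemma B.1, let $a=a_0$ and suppose that $p_j\le(b/n)^j$ for all $j$, where $b\ge1$. Then $|\mathbb E\mu(S)-\mu_0|\le9b\sqrt{m/n}$.*

*Proof.* Put $y=b\sqrt{m/n}$. The claim is trivial if $y>1/2$. Otherwise, take $\delta=1/\sqrt{mn}$ in Lemma B.1(b). The exponent is at most $3/2$, so $\sum_{j\ge1}p_j|\beta_j|\le e^{3/2}\sum_{j\ge1}y^j\le9y$. ∎

**Upper bound.** The bound $T$ is trivial, and the MOSS algorithm [2] has regret $O(\sqrt{NT})$ on the $2N+1$ arms of $\mathcal A_1$. It remains to show that POOL-CRM has regret at most $C\eta^*T\ln^3(NT)$. We may assume $\eta^*\le\epsilon_1$.

There are $O(\ln T)$ phases. By Lemmas A.2 and B.2, with probability at least $1-1/T$, every median in every phase $\ell$ has error at most $\eta_\ell$. Call a phase *clean* if this holds in all earlier phases. This is determined before the phase starts. In a clean phase, the best arm is active and every active arm is within $C\eta_\ell$ of the optimal reward $\mu^*$.

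Fix a clean phase with $n$ nodes and pool size $b$. Choose one active arm on each node, and apply Lemma D.1 to a uniformly random one of these arms. This gives
$$\mu^*-\mu_0\le C\eta_\ell+9\sqrt{m/n}.$$
Next, apply Lemma D.1 to the experiments of POOL-EST. It follows that each round of the phase has expected regret at most $C\eta_\ell+18b\sqrt{m/n}$.

The phase has at most $CJM_\ell/\eta_\ell^2$ rounds, where $M_\ell=M(n,m,s,\eta_\ell/4)$. Since $\eta_\ell\ge T^{-1/3}$, Lemma A.4(a) and (1) give, in both modes,
$$M_\ell\le C\big(N/s+\sqrt{mN}\big)\ln^2T,\qquad bM_\ell\le Cn\ln^2T.$$
So the phase contributes at most
$$C\ln^3(NT)\Big(\frac{N}{s\eta_\ell}+\frac{\sqrt{mN}}{\eta_\ell^2}\Big).$$
The sum over $\eta_\ell\ge\eta^*$ is geometric. It is at most $C\eta^*T\ln^3(NT)$ by the choice of $\eta^*$. If no median has failed, Step 3 contributes at most $8\eta^*T$. Rounds that follow a failed median contribute at most $1$ in expectation.

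**Lower bound.** We use $\mathcal G_{\rm hid}$ with $U_i,X_i,B_i,\xi_i$ as in Appendix C. Put $\varkappa=\sqrt{N/m}\ge1$, and define the decreasing ramp
$$w(y)=\min\Big\{1,\ \max\Big\{0,\ \frac12-\frac{y-\varkappa^2}{20\varkappa}\Big\}\Big\}.$$
Let $\varphi(k)$ be the mean of $w(\sum_jB_j)$ under an experiment of size $k$. Let $V_k$ be the sum of $k$ uniform bits and $N-1-k$ Bernoulli$(\alpha)$ bits, all independent, and put $\chi(k)=\mathbb Ew(V_k)$.

**Lemma D.2.** *The function $\varphi$ is non-increasing, and for $1\le k\le N$,*
$$\varphi(0)-\varphi(1)\le\frac1{40\varkappa},\qquad\varphi(0)-\varphi(k)\ge\frac{\min\{k,\varkappa\}}{240\varkappa},$$
$$\chi(0)\ge\frac25,\qquad k\,\chi(k-1)\le C\min\{k,\varkappa\}.$$

*Proof.* We have $\mathbb EV_k=\varkappa^2-\alpha+k(\frac12-\alpha)$ and $\operatorname{Var}V_k\le\varkappa^2+k/4$. Also,
$$\varphi(k)-\varphi(k+1)=(\tfrac12-\alpha)\,\mathbb E[w(V_k)-w(V_k+1)]\in\Big[0,\frac1{40\varkappa}\Big].$$
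For $k\le\varkappa$, Chebyshev's inequality gives $|V_k-\varkappa^2|\le9\varkappa$ with probability at least $1/2$. On this event, $V_k$ and $V_k+1$ both lie in the linear part of $w$. The difference above is therefore at least $1/(240\varkappa)$. Summing over $k$ proves the claims on $\varphi$.

Next, $\chi(0)\ge\frac12-\mathbb E|V_0-\varkappa^2|/(20\varkappa)\ge\frac25$. For $k\ge132\varkappa$, the mean of $V_k$ exceeds $\varkappa^2+10\varkappa$ by at least $k/12$. Hence $\chi(k)\le144(\varkappa^2+k/4)/k^2\le C\varkappa/k$. For smaller $k$, use $\chi\le1$. ∎

Let $0<\gamma\le1/32$ and $\lambda=\min\{\gamma\varkappa,1/16\}$. In the instance $\mathcal C_0$, let $Y=1$ with probability $\frac12+\lambda w(\sum_jB_j)$. In $\mathcal C_i$, add $\gamma\xi_iw(\sum_{j\ne i}B_j)$ to this probability. All these probabilities lie in $[1/4,3/4]$.

For an experiment on $S$, put $o_i(S)=\mathbf 1\{i\in S\}\chi(|S|-1)\in[0,1]$. The reward in $\mathcal C_i$ exceeds that in $\mathcal C_0$ by $\gamma o_i(S)$. By Lemma D.2, the regret of this experiment is at least
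$$\frac{\lambda\min\{|S|,\varkappa\}}{240\varkappa}\ \text{ in }\mathcal C_0,\qquad\frac\gamma3-\gamma o_i(S)\ \text{ in }\mathcal C_i.$$
Let $O_i=\sum_to_i(S_t)\in[0,T]$, where $S_t$ is the set used in round $t$. For $N$ above a universal constant,
$$\frac1N\sum_iO_i\le\frac CN\sum_t\min\{|S_t|,\varkappa\}\le\frac{CT}{\sqrt N}\le\frac T{12}.$$
Let $R_0$ be the regret in $\mathcal C_0$, and let $\bar K$ be the average of $\mathrm{KL}(\mathbb D_0\|\mathbb D_i)$ over $i$. Each round contributes at most $C\gamma^2o_i(S_t)$ to the $i$-th divergence, so
$$\bar K\le\frac{C\gamma^2}{N}\min\Big\{sT,\ \frac{\varkappa R_0}{\lambda}\Big\}.\tag{5}$$
If $\bar K\le1/32$, then Pinsker's inequality bounds the average of $\mathbb E_iO_i$ by $T/12+T/8$. In that case some $\mathcal C_i$ has regret at least $\gamma T/8$. We now make two choices of $\gamma$.

First, take $\gamma=c\min\{1,\sqrt{N/(sT)}\}$. By (5), $\bar K\le1/32$. So the minimax regret is at least $c\min\{T,\sqrt{NT/s}\}$.

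Second, take $\gamma=\frac1{32}\min\{1,\sqrt{N/T},(\sqrt{mN}/T)^{1/3}\}$. Either $\bar K\le1/32$, or (5) gives
$$R_0\ge c\min\{N/\gamma,\ \sqrt{mN}/\gamma^2\}\ge c\gamma T.$$
In both cases, the minimax regret is at least $c\min\{T,\sqrt{NT},(mN)^{1/6}T^{2/3}\}$.

The two minima sum to at least $\Psi$, which completes the proof. ∎
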